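\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{H}}
\newcommand{\QLR}{\mathrm{QLR}}
\begin{document}

\title{On the Collapse of Mixture Models to a Single Regime in
Markov-Switching Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Treating the hidden regimes of an autoregression as independent is
known to bias the quasi-maximum-likelihood estimator. This paper asks whether it
can erase the regimes altogether, and shows that it can. We construct two-regime
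Gaussian Markov-switching autoregressions in which the regimes generate more than
four fifths of the variance, yet the best two-component mixture model with a
common variance is a linear autoregression. The Cho--White quasi-likelihood-ratio
test is inconsistent against these alternatives at every significance level.
Regime-specific variances in the fitted model restore consistency against all
two-regime alternatives with exogenous regimes. When transition probabilities
depend on an endogenous covariate, however, no choice of innovation density is a
remedy: we construct a hidden Markov model whose regimes are all recovered by a
static mixture and are all lost once an irrelevant lag is included.

\bigskip
\noindent\textit{Key words and phrases}: Covariate-dependent transition
probabilities; Markov-switching autoregression; mixture model; pseudo-true
parameter; quasi-likelihood-ratio test; test consistency.
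\end{abstract}

\section{Introduction}

A quasi-maximum-likelihood (QML) estimator converges to the member of the fitted
model that is closest to the data-generating process (DGP) in Kullback--Leibler
divergence \citep{White82}. Its usefulness depends on which features of the DGP
survive in that limit. For hidden Markov models (HMMs), it has been known since
\citet{Lindgren78} that the distribution of the observations within each regime
survives when the regimes are wrongly treated as independent and identically
distributed (i.i.d.). \citet{PPS25} extend this to switching regressions whose
transition probabilities depend on a possibly endogenous covariate. They also
stress that the result fails when a lagged response is among the regressors. In
their simulations of that case, the fitted regimes are distinct but biased.

This paper asks whether at least the \emph{existence} of the regimes always
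survives. One might expect so. The mixture model nests the linear autoregression,
and at the true autoregressive coefficient the residuals have exactly a mixture
distribution. Say that the mixture \emph{collapses} if its best fit is
nevertheless the linear Gaussian autoregression. We obtain three results.

First, the two-component mixture with a common variance can collapse when the DGP
is a Gaussian autoregression whose intercept follows a homogeneous two-state
Markov chain (Theorem~\ref{th1}). Second, a mixture with regime-specific variances
can collapse only if the least-squares residual is exactly Gaussian, which never
happens with two exogenous regimes (Theorem~\ref{th2}). Third, an endogenous
covariate in the transition probabilities can make the linear Gaussian
autoregression fit better than every other first-order autoregression with
i.i.d.\ innovations, whatever their density (Theorem~\ref{th3}).

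The question matters in practice because the quasi-likelihood-ratio (QLR) test of
\citet{CW07} detects regime switching by comparing the mixture with the linear
model. In the closest earlier work, \citet{CS12} showed that the QML estimator
behind this test is inconsistent in autoregressions, which removes the original
argument for consistency of the test. They also discussed whether the test could
be consistent regardless, since it needs only \emph{some} mixture to improve on
the linear model. \citet{PPS22} proved convergence to the pseudo-true set in
general misspecified models with Markov regimes, but their results do not locate
that set. To our knowledge, no Gaussian Markov-switching autoregression has been
exhibited against which the test fails. We show that in our examples the QLR
statistic is bounded in probability and the power of the test stays away from one
(Corollary~\ref{cor}).

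Section~\ref{main} sets out the framework, proves the results and discusses them.
Section~\ref{num} gives numerical examples, and Section~\ref{concl} concludes.

\section{Framework, Results and Discussion}\label{main}

\subsection{DGP and Model}

Let $\{(Y_t,Z_t,S_t)\}_{t\in\mathbb{Z}}$ be strictly stationary and ergodic. The
response $Y_t$ and the covariate $Z_t$ are real, the regime $S_t$ lies in a set
$\mathbb{S}$ with $d\geq2$ elements, and
\begin{equation}
Y_t=\mu^*(S_t)+\phi^*Y_{t-1}+\sigma^*(S_t)U_t,\qquad|\phi^*|<1. \label{dgp}
\end{equation}
With $\mathcal{F}_t$ denoting the history of the process up to time $t$, we assume
the following.

\begin{enumerate}
\item Given $\mathcal{F}_{t-1}$, the regime $S_t$ has a strictly positive
probability mass function $Q_*(\cdot|Z_{t-1},S_{t-1})$.
\item Given $\mathcal{F}_{t-1}$ and $S_t$, the distribution of $(Z_t,U_t)$ depends
only on $Z_{t-1}$, and $U_t$ is standard normal.
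\item The pairs $(\mu^*(s),\sigma^*(s))\in\R\times(0,\infty)$, $s\in\mathbb{S}$,
are distinct.
\end{enumerate}

The regimes are called \emph{exogenous} if $\{S_t\}$ is independent of
$\{U_t\}$.\footnote{\citet{PPS25} describe the noise as independent of the
regimes, but they also allow $Z_t$ to be correlated with $U_t$, in which case
$U_t$ influences $S_{t+1}$. Assumption 2 covers both cases.}

The fitted model takes the conditional density of $Y_t$ to be
$g(\,\cdot-\phi Y_{t-1})$, with $g$ in a class $\mathcal{G}$. Write $n(\cdot;m,v)$
for the normal density with mean $m$ and variance $v$, and $n$ for the standard
one. Treating the regimes as i.i.d.\ leads to the class $\mathcal{G}_k$ of
densities
\[
g=\sum_{s=1}^k\vartheta_s\,n(\cdot;\mu(s),\sigma(s)^2),\qquad
\vartheta_s\geq0,\quad\sum_s\vartheta_s=1 .
\]
Let $\mathcal{G}_{\mathrm{c}}$ be the subclass of $\mathcal{G}_2$ with
$\sigma(1)=\sigma(2)$.

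\paragraph{Features of the set-up:}
The class $\mathcal{G}_{\mathrm{c}}$ gives the switching-intercept version of the
test of \citet{CW07}, and $\mathcal{G}_2$ gives the autoregressive model fitted by
\citet{PPS25}. In our examples, collapse occurs even when the fitted model has the
correct outcome equation, noise distribution and number of regimes. Its only error
is then the independence of the regimes.

\subsection{QML Estimation}

Let $\phi_0$ be the first autocorrelation of $\{Y_t\}$ and let
$R:=Y_1-\phi_0Y_0$ be the least-squares residual. Denote its mean and variance by
$\mu_0$ and $\sigma_0^2$, and put $g_0:=n(\cdot;\mu_0,\sigma_0^2)$. The pair
$(\phi_0,g_0)$ is the pseudo-true value in the linear model. The pseudo-true
values in the mixture model minimize
\[
K(\phi,g):=\E\ln g_0(R)-\E\ln g(Y_1-\phi Y_0).
\]
We say that $\mathcal{G}$ \emph{collapses} if $K(\phi,g)>0$ for all
$(\phi,g)\in\R\times\mathcal{G}$ other than $(\phi_0,g_0)$.

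Let $X:=(R-\mu_0)/\sigma_0$ have density $p$, and put $\rho:=p/n$ and
$V:=Y_0/\sd(Y_0)$. It is convenient to replace $\phi$ by
$u:=(\phi_0-\phi)\sd(Y_0)$. Then $Y_1-\phi Y_0=R+uV$, which has variance
$\sigma_u^2:=\sigma_0^2+u^2$. Put $g^u(x):=\sigma_ug(\sigma_ux)$. We write $\Ent$
for differential entropy, $\KL$ for Kullback--Leibler divergence, and $\He_j$ for
the Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_j\He_j(x)z^j/j!$. Positive
constants $c$ and $C$ may change from line to line.

The first lemma reduces collapse, when the one-step effect of the regimes is
small, to an inequality that does not involve $\phi$.

\begin{lemma}\label{lem1}
For each $C_0\geq1$ there is $\varepsilon_0>0$ with the following property.
Suppose that $\E Y_0=0$ and $R=U_1+\varepsilon G$, where
$0<\varepsilon\leq\varepsilon_0$, $\E G^2=1$ and $U_1$ is independent of $(G,V)$.
Let $\mathcal{G}$ be closed under rescaling, and suppose that:
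\begin{enumerate}
\item[(a)] $\E e^{z(|G|+|V|)}\leq C_0e^{C_0z^2}$ for all $z\geq0$;
\item[(b)] $\Ent(R+uV)\geq\frac12\ln\{2\pi e[1+(|u|/C_0-\varepsilon)_+^2]\}$ for
all $u\in\R$;
\item[(c)] $\rho$ is bounded and
$\int g(\rho-1)\leq\frac14\int\rho(\sqrt g-\sqrt n)^2$ for all $g\in\mathcal{G}$.
\end{enumerate}
Then $\mathcal{G}$ collapses. More precisely, there is $c>0$ such that, on
$\R\times\mathcal{G}$,
\begin{equation}
K(\phi,g)\geq c\min\Big\{1,\;u^2+\E\Big[\big(\sqrt{g^u(X)/n(X)}-1\big)^2\Big]\Big\}.
\label{margin}
\end{equation}
\end{lemma}

\begin{proof}
Note that $\sigma_0^2=1+\varepsilon^2$. If $|u|\geq3C_0\varepsilon$, the
information inequality and (b) give
\[
K(\phi,g)\geq\Ent(R+uV)-\tfrac12\ln(2\pi e\sigma_0^2)
\geq\tfrac12\ln\frac{1+4\varepsilon^2}{1+\varepsilon^2}>0 .
\]
So let $u=\varepsilon x$ with $|x|\leq3C_0$, and let $p_u$ be the density of
$(R+uV)/\sigma_u$. We claim that
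\begin{equation}
\KL(p_u\|p)\leq C\varepsilon^4u^2, \label{klb}
\end{equation}
where $C$ depends only on $C_0$.

To see this, let $q_x$ be the density of $R_x:=(\sigma_0/\sigma_u)(R+uV)$. For
complex $z$ we have $\E e^{zR_x-z^2/2}=M_x(\varepsilon z)$, where
\[
M_x(\zeta):=e^{-x^2\zeta^2/(2\sigma_u^2)}\,
\E e^{\zeta(\sigma_0/\sigma_u)(G+xV)}.
\]
By (a), $|\partial_xM_x(\zeta)|\leq Ce^{C|\zeta|^2}$. Write
$M_x(\zeta)-M_0(\zeta)=\sum_ja_j\zeta^j$. Cauchy's estimate on the circle
$|\zeta|=\sqrt j$ gives $|a_j|\leq C|x|e^{Cj}j^{-j/2}$. Also $a_0=a_1=a_2=0$,
because $R_x$ and $R$ have the same mean and variance. By Parseval's identity for
Hermite series, for small $\varepsilon$,
\[
\int\frac{(q_x-q_0)^2}{n}=\sum_{j\geq3}j!\,\varepsilon^{2j}a_j^2
\leq C\varepsilon^6x^2 .
\]
Jensen's inequality gives
$q_0(y)=n(y)\E e^{\varepsilon yG-\varepsilon^2G^2/2}\geq e^{-\varepsilon^2/2}n(y)$.
Since $\KL(p_u\|p)=\KL(q_x\|q_0)\leq\int(q_x-q_0)^2/q_0$, the claim follows.

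Now $p_u$ and $p$ have the same second moment, so
\[
K(\phi,g)=\ln\frac{\sigma_u}{\sigma_0}-\int p_u\ln\frac{g^u}{n}
=\ln\frac{\sigma_u}{\sigma_0}-\KL(p_u\|p)-\int p_u\ln\frac{g^u\rho}{p_u}.
\]
Use $\ln y\leq2(\sqrt y-1)$, then the triangle inequality and
$\int(\sqrt{p_u}-\sqrt p)^2\leq\KL(p_u\|p)$, to obtain
\begin{align*}
\int p_u\ln\frac{g^u\rho}{p_u}
&\leq\int g^u(\rho-1)-\int\big(\sqrt{g^u\rho}-\sqrt{p_u}\big)^2\\
&\leq\int g^u(\rho-1)-\frac12\int\rho\big(\sqrt{g^u}-\sqrt n\big)^2+\KL(p_u\|p).
\end{align*}
For small $\varepsilon$, $\ln(\sigma_u/\sigma_0)\geq u^2/3$. Hence (c) and
(\ref{klb}) yield
$K(\phi,g)\geq\frac14u^2+\frac14\int\rho(\sqrt{g^u}-\sqrt n)^2$. This proves
(\ref{margin}), whose right-hand side vanishes only at $(\phi_0,g_0)$.
\end{proof}

\subsection{Mixtures with a Common Variance}

The effect of adding a new component with a small weight is measured by the
gradient function of \citet{Lindsay83}. For a random variable $D$, it takes the
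form
\[
\ell_D(m,t):=\E\left[\frac{n(D;m,1-t)}{n(D)}\right]-1,\qquad t<1 .
\]

\begin{lemma}\label{lem2}
Suppose that $\E e^{3|D|}<\infty$ and $\E\He_j(D)=0$ for $1\leq j<k$. Then, for
$|m|\leq1$ and $0<t\leq1/2$,
\[
\ell_D(m,t)=\frac{\E\He_k(D)}{k!}\,t^{k/2}\He_k\Big(\frac m{\sqrt t}\Big)
+O\big((|m|+\sqrt t)^{k+1}\big),
\]
with a constant that depends only on $k$ and on a bound for $\E e^{3|D|}$.
\end{lemma}

\begin{proof}
On $[-1,1]\times[0,1/2]$, each derivative of $n(x;m,1-t)/n(x)$ in $(m,t)$ is
bounded by a polynomial in $|x|$ times $e^{2|x|}$. Thus $\ell_D$ is smooth there.
It satisfies $\partial_t\ell_D=-\frac12\partial_m^2\ell_D$, so
$\partial_m^i\partial_t^j\ell_D(0,0)=(-\frac12)^j\E\He_{i+2j}(D)$ when $i+j>0$. In
Taylor's formula, the terms with $i+2j<k$ vanish and those with $i+2j=k$ add up to
the stated leading term.
\end{proof}

Let $\mathcal{D}$ be the set of symmetric random variables $D$ such that
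\[
|D|\leq3,\quad\E D^2=1,\quad\E D^4=3,\quad
\E D^{2j}\leq0.95\,(2j-1)!!\ \text{ for all }j\geq3 .
\]
The next lemma verifies condition (c) for residuals built from such variables. Its
proof uses Hankel matrices in the manner of \citet{Lindsay89}.

\begin{lemma}\label{lem3}
There is $a_0>0$ such that condition (c) holds for $\mathcal{G}_{\mathrm{c}}$
whenever $X=\sqrt aD+\sqrt{1-a}\,N$, where $0<a\leq a_0$, $D\in\mathcal{D}$, and
$N$ is standard normal and independent of $D$.
\end{lemma}

\begin{proof}
All estimates are uniform over $\mathcal{D}$. Comparing power series,
\begin{equation}
\ell_D(m,0)=e^{-m^2/2}\E e^{mD}-1
\leq-0.05\,e^{-m^2/2}\sum_{j\geq3}\frac{(m^2/2)^j}{j!}. \label{subg}
\end{equation}
For $t\leq0$ it follows that $\ell_D(m,t)=\E\ell_D(m+\sqrt{-t}N,0)\leq0$. For
small $t>0$ we have
\begin{equation}
\sup_{m\in\R}\ell_D(m,t)\leq Ct^3. \label{cube}
\end{equation}
Indeed, Lemma~\ref{lem2} applies with $k=6$ and $\E\He_6(D)=\E D^6-15\leq-3/4$.
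For a large constant $L$ and a small constant $m_0$, it shows that $\ell_D\leq0$
when $L\sqrt t\leq|m|\leq m_0$, and that $|\ell_D|\leq Ct^3$ when
$|m|\leq L\sqrt t$. When $|m|\geq m_0$, (\ref{subg}) gives
$\ell_D(m,t)\leq-c+Ct<0$, because $\partial_t\ell_D$ is bounded on
$\R\times[0,1/2]$.

By symmetry of the bivariate normal density, $\rho(x)=1+\ell_D(\sqrt ax,a)$. Hence,
for small $a$, $\rho$ is bounded and $\rho\geq1/2$ on $[0,5]$. Moreover, if
$g\in\mathcal{G}_{\mathrm{c}}$ has component variance $\sigma^2=1-\tau$, then
\begin{equation}
\int g(\rho-1)=\sum_{s=1}^2\vartheta_s\,\ell_D(\sqrt a\mu(s),a\tau). \label{lin}
\end{equation}

Suppose that the inequality in (c) fails along a sequence of triples $(a,D,g)$
with $a\to0$. Then (\ref{lin}) is positive, so $0<\tau<1$. By (\ref{cube}),
$\int_0^5(\sqrt g-\sqrt n)^2=o(\tau^3)$. By averaging, there is $x_0\in[0,1]$ such
that the points $x_j:=x_0+j$ satisfy
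\begin{equation}
g(x_j)=n(x_j)+o(\tau^{3/2}),\qquad j=0,\ldots,4. \label{five}
\end{equation}
Pass to a subsequence along which $x_0$ and $\sigma$ converge. The limit of
$\sigma$ is positive, since one of the five points is at distance at least $1/2$
from both means, and $g$ would otherwise tend to zero there. Dividing (\ref{five})
by $n(x_j;0,\sigma^2)$ gives
\begin{equation}
\sum_{s=1}^2\omega_sy_s^j=\sigma e^{\tau x_j^2/(2\sigma^2)}+o(\tau^{3/2}),
\qquad j=0,\ldots,4, \label{prony}
\end{equation}
where $y_s:=e^{\mu(s)/\sigma^2}$ and $\omega_s\geq0$ does not depend on $j$. The
$3\times3$ Hankel matrix formed from the left-hand side is singular. If $\tau$ had
a positive limit, the right-hand side would converge to the moments of a multiple
of a nondegenerate lognormal distribution, whose Hankel matrix is positive
definite. Therefore $\tau\to0$.

The right-hand side of (\ref{prony}) is now $1+\tau(x_j^2-1)/2+o(\tau^{3/2})$. Put
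$z_s:=(y_s-1)/\sqrt\tau$ and $M_j:=\sum_s\omega_sz_s^j$. Taking finite differences
in $j$ shows that $(M_0,M_1,M_2,M_3)\to(1,0,1,0)$. The identities
\[
M_{j+2}-(z_1+z_2)M_{j+1}+z_1z_2M_j=0,\qquad j=0,1,
\]
then give $z_1+z_2\to0$ and $z_1z_2\to-1$. Hence $\mu(s)^2/\tau\to1$ for both $s$.
Since $\He_6(\pm1)=16>0$ and $\E\He_6(D)\leq-3/4$, Lemma~\ref{lem2} shows that
(\ref{lin}) is eventually negative, a contradiction.
\end{proof}

\begin{theorem}\label{th1}
Let $\{S_t\}$ be a Markov chain on $\{-1,1\}$, independent of $\{U_t\}$, that stays
in either state with probability $(1+\phi^*)/2$, and let
\[
Y_t=\Delta S_t+\phi^*Y_{t-1}+U_t .
\]
For every $\phi^*<1$ sufficiently close to one, there is $\Delta>0$ such that
$\mathcal{G}_{\mathrm{c}}$ collapses and satisfies (\ref{margin}), while
\[
w:=\frac{\Var(\E[Y_0\,|\,\{S_t\}])}{\Var(Y_0)}>\frac45 .
\]
\end{theorem}

\begin{proof}
Put $\delta:=1-\phi^*$, $A_t:=\delta\sum_{j\geq0}\phi^{*j}S_{t-j}$ and
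$N_t:=\sum_{j\geq0}\phi^{*j}U_{t-j}$, so that $Y_t=\Delta A_t/\delta+N_t$. From
$\E S_tS_{t-j}=\phi^{*j}$ we find
\[
\E S_1A_0=\frac{\phi^*}{1+\phi^*},\qquad
\E A_0^2=\frac{1+\phi^{*2}}{(1+\phi^*)^2},\qquad
\Delta^2=\frac w{1-w}\cdot\frac{1-\phi^{*2}}{1+\phi^{*2}} .
\]
It follows that $\phi_0=\phi^*+\delta\beta$, where
$\beta:=w\phi^*(1+\phi^*)/(1+\phi^{*2})$, and
\begin{equation}
R=U_1+\Delta(S_1-\beta A_0)-\delta\beta N_0. \label{res}
\end{equation}
For small $\delta$, every $\beta\in[0.8,0.9]$ is attained by some $\Delta$, and
then $0.8<w<0.91$ and $\Delta^2=O(\delta)$.

We choose $\beta$ so that $S_1-\beta A_0$ has zero excess kurtosis. This variable
is symmetric, and its even moments are $n_j:=\E(1-\beta B_1)^j$, where
$B_t:=S_tA_{t-1}\in[-1,1]$. We have
$B_{t+1}=S_{t+1}S_t[B_t+\delta(1-B_t)]$, and $S_{t+1}S_t$ is independent of $B_t$
with mean $1-\delta$. By stationarity, the moments $b_j:=\E B_1^j$ satisfy
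\[
j(b_{j-1}-b_j)-b_j\mathbf{1}\{j\text{ odd}\}=O(\delta).
\]
Thus $(b_1,\ldots,b_6)\to(\frac12,\frac12,\frac38,\frac38,\frac5{16},\frac5{16})$
as $\delta\to0$. Uniformly in $\beta\in[0,1]$,
\begin{equation}
n_2\to1-\beta+\tfrac12\beta^2,\qquad
n_4-3n_2^2\to-2+4\beta-3\beta^2+\tfrac32\beta^3-\tfrac38\beta^4. \label{kurt}
\end{equation}
The quartic equals $-0.1056$ at $\beta=0.8$ and $0.0174625$ at $\beta=0.9$. So, for
each small $\delta$, some $\beta\in(0.8,0.9)$ gives $n_4=3n_2^2$ exactly. Fix this
$\beta$ and the corresponding $\Delta$.

The function $\beta\mapsto n_6$ is convex and equals $1$ at zero, and its value at
$0.9$ tends to $1.6569\ldots$. Hence $n_6\leq1.66$ and $n_2\geq1/2$ for small
$\delta$. The variable $D:=(S_1-\beta A_0)/\sqrt{n_2}$ therefore satisfies
$D^2\leq2(1.9)^2=7.22$ and
\[
\E D^6\leq13.28<0.95\cdot15,\qquad\E D^8\leq7.22\cdot13.28<0.95\cdot105 .
\]
Each further even moment grows by a factor of at most $7.22$, while the Gaussian
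moment grows by a factor of at least $9$. So $D\in\mathcal{D}$.

It remains to check the conditions of Lemma~\ref{lem1}. By (\ref{res}),
$R=U_1+\varepsilon G$ with $\varepsilon^2=O(\delta)$. With $N':=N_0/\sd(N_0)$, we
have $|G|\leq3+|N'|$ and $|V|\leq\sqrt2+|N'|$, which gives (a) uniformly in
$\delta$. Given the regimes, $R+uV$ is Gaussian with variance
\[
1+\big(u\sqrt{1-w}-\delta\beta\sd(N_0)\big)^2\geq1+(0.3|u|-\varepsilon)_+^2 .
\]
This gives (b), since conditioning reduces entropy. Finally, Lemma~\ref{lem3}
gives (c), with $a=\Delta^2n_2/\sigma_0^2=O(\delta)$.
\end{proof}

The intuition is as follows. The lagged response predicts the current regime, so
raising $\phi$ above $\phi^*$ lowers the residual variance. In doing so it replaces
the two-point variable $S_1$, which has negative excess kurtosis, by the forecast
error $S_1-\beta A_0$. This error is small except after a switch, and its excess
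kurtosis becomes positive as $\beta$ approaches one. At the crossing point, the
residual has five Gaussian moments and tails that are lighter than Gaussian. Two
components with a common variance cannot exploit such a departure from normality.

\subsection{Mixtures with Regime-Specific Variances}

With exogenous regimes, the problem is removed by freeing the variances in the
fitted model, even if the true variance does not switch.

\begin{theorem}\label{th2}
(i) If $R$ is not Gaussian, then $K(\phi_0,g)<0$ for some $g\in\mathcal{G}_2$, and
both components of $g$ can be taken arbitrarily close to $g_0$.

(ii) Suppose that the regimes are exogenous and that $\sigma^*$ either is constant
or attains its maximum at a single regime (one of these always holds if $d=2$).
Then $R$ is not Gaussian.
\end{theorem}

\begin{proof}
(i) By (\ref{dgp}), $X$ has all exponential moments. The normal distribution is
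determined by its moments, so there is a first $k\geq3$ with $\E\He_k(X)\neq0$.
Since $\He_k$ takes both signs, we can choose $z$ with $\He_k(z)\E\He_k(X)>0$. By
Lemma~\ref{lem2}, $\ell_X(z\sqrt t,t)>0$ for all small $t>0$. This number is the
right derivative at $\vartheta=0$ of
\[
\vartheta\mapsto\E\ln\big[(1-\vartheta)n(X)+\vartheta\,n(X;z\sqrt t,1-t)\big].
\]
Taking $\vartheta$ small and undoing the standardization gives $g$.

(ii) Put $c_0:=1$ and $c_j:=(\phi^*-\phi_0)\phi^{*(j-1)}$ for $j\geq1$. Given the
regimes, $R$ is Gaussian with mean $M:=\sum_jc_j\mu^*(S_{1-j})$ and variance
$\Sigma:=\sum_jc_j^2\sigma^*(S_{1-j})^2$, both of which are bounded. If $R$ were
Gaussian, we would have
\begin{equation}
\E e^{zM+z^2\Sigma/2}=e^{z\mu_0+z^2\sigma_0^2/2},\qquad z\in\R. \label{mgf}
\end{equation}
Letting $z\to\infty$ shows that $\sigma_0^2$ is the essential supremum of
$\Sigma$. If $\sigma^*$ is constant, it follows that $M$ is constant. This is
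impossible, because $\mu^*(S_1)$ is nondegenerate given the earlier regimes.

Suppose instead that $\sigma^*$ is largest only at $\bar s$. Every finite string of
regimes has positive probability, so $\sigma_0^2=\sigma^*(\bar s)^2\sum_jc_j^2$.
Define
\[
\chi(x,s):=x[\mu^*(s)-\mu^*(\bar s)]-\tfrac12x^2[\sigma^*(\bar s)^2-\sigma^*(s)^2].
\]
Then (\ref{mgf}) says that $\E\exp\{\sum_j\chi(zc_j,S_{1-j})\}=e^{z\kappa}$ for a
constant $\kappa$. We have $\chi(x,s)\leq C|x|\mathbf{1}\{|x|\leq C\}$, and
$(c_j)_{j\geq1}$ is geometric. So the sum of the positive terms in the exponent is
bounded uniformly in $z$, which forces $\kappa=0$. As $z\to\infty$, bounded
convergence shows that the expectation tends to the probability that
$S_{1-j}=\bar s$ whenever $c_j\neq0$. This is at most $\Pr(S_1=\bar s)<1$, a
contradiction.
\end{proof}

Exogeneity cannot be dropped. Without it, even a fully nonparametric innovation
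density may be of no help.

\begin{theorem}\label{th3}
Let $\mathbb{S}=\{0,\pm\sqrt2,\pm3\}$. For every sufficiently small
$\varepsilon>0$, there are transition probabilities $Q_*(s|z,s')$, strictly
positive and continuous in $z$, such that for the stationary HMM
\[
Y_t=\varepsilon S_t+U_t,\qquad Z_t=U_t,
\]
the class of all probability densities on $\R$ collapses and satisfies
(\ref{margin}). Here $\phi^*=0$, $\phi_0=\varepsilon$ and
$g_0=n(\cdot;0,1+\varepsilon^2)$.
\end{theorem}

\begin{proof}
We shall construct a symmetric, strictly positive distribution $(\nu_s)$ on
$\mathbb{S}$ with variance $v:=2/(1-\varepsilon^2)$, and positive continuous
functions $q_s$, such that
\begin{equation}
\sum_sq_s(y)=q(y):=\sum_s\nu_sn(y-\varepsilon s),\qquad
\sum_sq_s(y+s)=n(y),\qquad\int q_s=\nu_s. \label{coup}
\end{equation}

\emph{Step 1: (\ref{coup}) suffices.} Put
$Q_*(s|z,s'):=q_s(\varepsilon s'+z)/q(\varepsilon s'+z)$. If $S_0$ has distribution
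$\nu$, then $(Y_0,S_1)$ has density $q_s(y)$, so $\nu$ is invariant. The chain
$\{(S_t,U_t)\}$ satisfies Doeblin's condition in two steps and is therefore
ergodic. By the second identity in (\ref{coup}), $G:=S_1-Y_0$ is standard normal.
From $S_1=Y_0+G$ we get $v=(1+\varepsilon^2v)+1+2\E GY_0$, so $\E GY_0=0$. Since
\[
Y_1=\varepsilon Y_0+U_1+\varepsilon G,
\]
it follows that $\phi_0=\varepsilon$ and that $R=U_1+\varepsilon G$ is exactly
Gaussian. Thus $\rho\equiv1$, and condition (c) of Lemma~\ref{lem1} holds for all
densities. Condition (a) holds because $|G|$ and $|V|$ are at most $6+|U_0|$.

For (b), write $Y_1-\phi Y_0=U_1+J$, where
$J:=\varepsilon S_1-\phi\varepsilon S_0-\phi U_0$ is independent of $U_1$. As $U_0$
is independent of $S_0$ and $S_1$ takes five values, for $\phi\neq0$,
\[
\Ent(J)\geq\ln|\phi|+\Ent(U_0|S_0,S_1)\geq\ln|\phi|+\Ent(U_0)-\ln5 .
\]
The entropy power inequality $e^{2\Ent(U_1+J)}\geq e^{2\Ent(U_1)}+e^{2\Ent(J)}$
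\citep[Chapter 17]{CT06} gives
$\Ent(R+uV)\geq\frac12\ln[2\pi e(1+\phi^2/25)]$. Since $\sd(Y_0)\leq2$, we have
$|\phi|/5\geq|u|/10-\varepsilon$, and (b) follows.

\emph{Step 2: moves that preserve $n$.} Think of $q_s(y)$ as mass moved from $y$ to
$y-s$. For $s\neq0$, let $w_s(y):=\min\{n(y),n(y-s)\}$, as in a Metropolis step,
and put
\[
b_s:=\frac{w_s}{200}+\mathbf{1}\{|s|=3\}\,\big(w_s-n(3)\big)_+ .
\]
Then $b_s(y+s)=b_{-s}(y)$. The second term is supported on $[0,3]$ for $s=3$ and on
$[-3,0]$ for $s=-3$, so $\sum_{s\neq0}b_s\leq1.02\,n$. With $\Phi$ the standard
normal distribution function,
\[
\sum_{s\neq0}s^2\int b_s\geq18\big\{2[\Phi(3)-\Phi(1.5)]-3n(3)\big\}>2.1 .
\]
Choose $\lambda$ with $\lambda\sum_{s\neq0}s^2\int b_s=v$. For small $\varepsilon$,
$\lambda\sum_{s\neq0}b_s\leq0.98\,n$. Set $\nu_s:=\lambda\int b_s$ for $s\neq0$ and
give the remaining mass to $s=0$. This defines $\nu$, and hence $q$.

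\emph{Step 3: a small flow from $q$ to $n$.} Let $r:=q-n$. By symmetry of $\nu$,
\[
|r(y)|\leq C\varepsilon^2e^{|y|}n(y),\qquad q\geq(1-C\varepsilon^2)n .
\]
At the frequency $\omega=2\pi j/3$, the periodic function
$P(y):=\sum_{i\in\mathbb{Z}}r(y+3i)$ has Fourier coefficient
$\frac13e^{-\omega^2/2}[\sum_s\nu_s\cos(\varepsilon s\omega)-1]$, which is at most
$C\varepsilon^2\omega^2e^{-\omega^2/2}$ in absolute value. Since $\sqrt2/3$ is a
quadratic irrational, $|1-e^{\mathrm{i}\omega\sqrt2}|\geq c/|j|$ for $j\neq0$.
Dividing coefficients, we obtain a real, continuous, $3$-periodic function $\psi$
with $|\psi|\leq C\varepsilon^2$ and $\psi(y)-\psi(y+\sqrt2)=P(y)$.

Put $F_{\sqrt2}(y):=\psi(y)(1-|y|/3)_+$ and
$\tilde r(y):=r(y)-F_{\sqrt2}(y)+F_{\sqrt2}(y+\sqrt2)$. Then
$|\tilde r-r|\leq C\varepsilon^2n$ and $\sum_i\tilde r(y+3i)=0$, so we may define
\[
F_3(y):=\sum_{i\geq0}\tilde r(y+3i)=-\sum_{i<0}\tilde r(y+3i).
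\]
This function is continuous and $F_3(y)-F_3(y+3)=\tilde r(y)$. The first series
gives $|F_3(y+3)|\leq C\varepsilon^2n(y)$ for $y\geq0$, and the second gives
$|F_3(y)|\leq C\varepsilon^2n(y)$ for $y\leq0$. For $s\in\{\sqrt2,3\}$, let
$a_s(y):=F_s(y)_+$ and $a_{-s}(y):=(-F_s(y+s))_+$. The preceding relations yield
\begin{equation}
\sum_{s\neq0}[a_s(y)-a_s(y+s)]=r(y),\qquad
\sum_{s\neq0}a_s\leq r_++C\varepsilon^2n,\qquad\int a_s\leq C\varepsilon^2.
\label{flow}
\end{equation}
As $r$ is even, (\ref{flow}) is preserved when $a_s(y)$ is replaced by
$[a_s(y)+a_{-s}(-y)]/2$. We may therefore assume that $\int a_s=\int a_{-s}$.

\emph{Step 4: assembly.} Define
\[
q_s:=a_s+\Big(\lambda-\frac{\int a_s}{\int b_s}\Big)b_s\quad(s\neq0),\qquad
q_0:=q-\sum_{s\neq0}q_s .
\]
For small $\varepsilon$ the coefficients of the $b_s$ are positive, and
$q_0\geq\min\{q,n\}-C\varepsilon^2n-0.98\,n>0$. The first and third identities in
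(\ref{coup}) hold by construction. In $\sum_{s\neq0}[q_s(y)-q_s(y+s)]$ the terms in
$b_s$ and $b_{-s}$ cancel, leaving $r(y)$. Hence
$\sum_sq_s(y+s)=q(y)-r(y)=n(y)$.
\end{proof}

\subsection{Discussion on the QLR Test}

Let $\theta$ collect the parameters of the mixture model, and let $\Theta$ be a
parameter set of the following kind. The weights range over the closed simplex,
$\phi$ over a compact interval, and each $(\mu(s),\sigma(s))$ over a compact
rectangle in $\R\times(0,\infty)$. The interval and the rectangle contain $\phi_0$
and $(\mu_0,\sigma_0)$ in their interiors. For $\mathcal{G}_{\mathrm{c}}$ we also
impose $\sigma(1)=\sigma(2)$. Given $Y_0,\ldots,Y_T$, the statistic $\QLR_T$ is
twice the difference between the maxima of
$\sum_{t=1}^T\ln g_\theta(Y_t-\phi Y_{t-1})$ over $\Theta$ and over its
single-regime members.

By the uniform ergodic theorem, $\QLR_T/T\to-2\min_\Theta K$ almost surely. The
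test based on $\mathcal{G}_2$ is therefore consistent against the alternatives in
Theorem~\ref{th2}(ii). Collapse gives $\QLR_T=o(T)$, which does not by itself rule
out consistency. The stronger bound (\ref{margin}) does.

\begin{corollary}\label{cor}
Consider either the DGP of Theorem~\ref{th1} with $\mathcal{G}_{\mathrm{c}}$ and
any $\Theta$, or the DGP of Theorem~\ref{th3} with any $\mathcal{G}_k$ and any
$\Theta$ on which $\sigma(s)^2<2\sigma_0^2$. Then $\QLR_T$ is bounded in
probability, and
\[
\limsup_{T\to\infty}\Pr(\QLR_T>x)<1\qquad\text{for every }x>0 .
\]
\end{corollary}

The restriction $\sigma(s)^2<2\sigma_0^2$ is the usual condition for the score of a
mixing weight to have finite variance under the null hypothesis. The proof uses
normalized density ratios, as in \citet{Gassiat02}, and controls them by resolution
of singularities, as in \citet{Watanabe09}. We need Hironaka's theorem in the form
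given by \citet{Atiyah70}. It states that a real-analytic function that is not
identically zero near a point can be composed with a proper analytic map from a
manifold onto a neighborhood of that point so as to become, in local coordinates, a
monomial times a nonvanishing analytic function.

\begin{proof}
Put $f_\theta:=\ln[g_\theta(Y_1-\phi Y_0)/g_0(R)]$,
$e_\theta:=\exp(f_\theta)-1$ and $W:=1+Y_0^2+Y_1^2$. On $\Theta$ we have
$|f_\theta|\leq CW$ and $|(\ln g_\theta)'(y)|\leq C(1+|y|)$. The latter gives
$|f_\theta-\ln[g_\theta^u(X)/n(X)]|\leq C|u|W$. Also
$\min\{1,\ln^2y\}\leq C(\sqrt y-1)^2$. So (\ref{margin}) implies
\begin{equation}
\E\min\{1,e_\theta^2\}\leq4\,\E\min\{1,f_\theta^2\}\leq CK(\theta). \label{bern}
\end{equation}
Let $\Theta_0$ be the compact set of parameters that represent $(\phi_0,g_0)$, and
let $\|\cdot\|_q$ be the $L^q$ norm under the DGP.

\emph{Step 1: a series representation.} We claim that there are $q>2$ and functions
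$B_j$ of $(Y_0,Y_1)$, with $\sum_j\|B_j\|_q<\infty$, such that for $\theta$ near
$\Theta_0$,
\begin{equation}
e_\theta=\|e_\theta\|_2\sum_ja_j(\theta)B_j,\qquad|a_j(\theta)|\leq1.
\label{series}
\end{equation}
At each point of $\Theta_0$, all component variances are below $2\sigma_0^2$. For
$\mathcal{G}_{\mathrm{c}}$ they equal $\sigma_0^2$, by identifiability of normal
mixtures \citep{Teicher63}. For any $\gamma>0$, on a small enough complex
neighborhood of such a point we therefore have
$|e_\theta|\leq C\exp(\kappa R^2+\gamma Y_0^2)$, where $\kappa<1/(4\sigma_0^2)$ is
fixed. The density of $R$ is at most $Cg_0$ and $Y_0$ is sub-Gaussian, so this
bound lies in $L^q$ for some $q>2$ when $\gamma$ is small. Hence
$\theta\mapsto e_\theta$ is analytic with values in $L^q$.

Apply Hironaka's theorem to $\theta\mapsto\|e_\theta\|_2^2$. In each chart,
$\|e_\theta\|_2$ is comparable to the absolute value of a monomial $\xi^m$ in the
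local coordinates $\xi$. Also $e_\theta=\sum_\alpha E_\alpha\xi^\alpha$, with
absolute convergence in $L^q$ on some polydisc $\{|\xi_i|\leq\delta\}$. A scalar
analytic function bounded by $C|\xi^m|$ near the origin is divisible by $\xi^m$.
Applying this to linear functionals of $e_\theta$ shows that $E_\alpha=0$ unless
$\alpha\geq m$. So (\ref{series}) holds in the chart, with the functions
$C\delta^{|\alpha|}E_{\alpha+m}$. By properness and compactness, finitely many
charts suffice to cover a neighborhood of $\Theta_0$. Merging their lists proves
the claim.

\emph{Step 2: a bound for the statistic.} Let $\bar B:=\sum_j|B_j|$, and shrink the
neighborhood so that $\|e_\theta\|_2\leq\eta$ on it. For small $\eta$,
\[
\E\min\{1,e_\theta^2\}\geq\|e_\theta\|_2^2
\big(1-\E[\bar B^2\mathbf{1}\{\eta\bar B>1\}]\big)\geq\tfrac12\|e_\theta\|_2^2 .
\]
By (\ref{bern}), $K(\theta)\geq c_1\|e_\theta\|_2^2$ with $c_1>0$ independent of
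$\eta$. Next,
\[
|f_\theta-e_\theta+\tfrac12e_\theta^2|
\leq Ce_\theta^2\min\{1,|e_\theta|\}(1+|f_\theta|)\leq\|e_\theta\|_2^2\,W_\eta,
\]
where $W_\eta:=C\bar B^2\min\{1,\eta\bar B\}W$. Since $q>2$, dominated convergence
lets us fix $\eta$ with $\E W_\eta<c_1/4$.

Write $\mathbb{P}_T$ for the average over the pairs $(Y_{t-1},Y_t)$, and put
\[
\Xi_T:=\sum_j\big|\sqrt T(\mathbb{P}_T-\E)B_j\big| .
\]
By the ergodic theorem, $\sum_{i,j}|(\mathbb{P}_T-\E)B_iB_j|\to0$ in mean. Hence,
uniformly on the neighborhood,
\[
T\,\mathbb{P}_Tf_\theta\leq-TK(\theta)+\sqrt T\|e_\theta\|_2\,\Xi_T
+T\|e_\theta\|_2^2\,[2\E W_\eta+o_P(1)].
\]
With probability tending to one, the right-hand side is at most $\Xi_T^2/(2c_1)$.
Outside the neighborhood $K$ is bounded away from zero, so the supremum of
$\mathbb{P}_Tf_\theta$ there is eventually negative. Since $(\phi_0,g_0)$ is a
single-regime member of $\Theta$, we conclude that $\QLR_T\leq\Xi_T^2/c_1$ with
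probability tending to one.

\emph{Step 3: the limit of $\Xi_T$.} In both DGPs, $\{(S_t,Y_t)\}$ is a
geometrically ergodic Markov chain, and so is strongly mixing at a geometric rate.
For Theorem~\ref{th3} this follows from Doeblin's condition. For Theorem~\ref{th1}
it follows from the positive continuous transition density and the drift
$\E[|Y_1|\,|\,\mathcal{F}_0]\leq\phi^*|Y_0|+C$ \citep[Theorem 15.0.1]{MT09}. Under
geometric mixing, for $B\in L^q$ with $q>2$, the variable
$\sqrt T(\mathbb{P}_T-\E)B$ has variance at most $C\|B\|_q^2$ and a centered,
possibly degenerate, normal limit \citep{Davydov68,Ibragimov62}. Truncating the sum
over $j$ shows that $\Xi_T$ converges in distribution to the norm of a centered
Gaussian element of $\ell^1$. This norm is finite and falls below any positive
number with positive probability, which proves both assertions.
\end{proof}

\subsection{Discussion on the Main Theorems}

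The DGP of Theorem~\ref{th3} has no autoregressive term, and $Y_t$ is marginally a
five-component normal mixture. As in \citet{PPS25}, the static mixture model
estimates all five regimes consistently. In a correctly specified model, an
irrelevant regressor costs only efficiency. Here, adding $Y_{t-1}$ leaves no trace
of the regimes in the limit, however many components are fitted. By
Theorem~\ref{th2}, this would be impossible with the same outcome equation and
exogenous regimes. Endogeneity of the transition covariate, which is harmless in
the static model, is thus decisive in the dynamic one.

Step 3 in the proof of Theorem~\ref{th3} writes a difference of densities as the
divergence of a flow along incommensurate translations. The same idea is used, for
a different purpose, by \citet{MU17}. We do not know whether five regimes, or
perfect correlation between $Z_t$ and $U_t$, are needed.

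Our examples satisfy exact equations, namely zero excess kurtosis or normality of
$R$, and we do not claim that they are typical. Nor have we computed the limiting
power in Corollary~\ref{cor}. The results also say nothing against tests that use
the dynamics of the regimes, such as those of \citet{CHP14}, \citet{KS18} and
\citet{MS21}.

\section{Numerical Examples}\label{num}

The figures in this section come from closed-form expressions.

In Theorem~\ref{th1}, the quartic in (\ref{kurt}) has a single root in
$[0.8,0.9]$, approximately $0.885$. As $\phi^*\to1$, the share $w$ of the variance
due to the regimes tends to this root. The long-run means of the two regimes are
$\pm\Delta/(1-\phi^*)$, and the standard deviation within a permanent regime is
$(1-\phi^{*2})^{-1/2}$. In these units, the distance between the means tends to
\[
2\sqrt{2w/(1-w)}\approx7.8 .
\]
So, although $\Delta$ is small relative to a single shock, the regimes dominate the
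level of the series.

The same cancellation occurs far from a unit root. Take $\phi^*=0$, $\sigma^*=1$
and $\mu^*=\pm3^{1/4}$, with an exogenous symmetric chain whose probability of
staying is $(1+\sqrt{2/3})/2\approx0.908$. Then
$\phi_0=(\sqrt6-\sqrt2)/2\approx0.518$ and $\sigma_0^2=2$. The standardized version
of $S_1-\phi_0S_0$ takes the values $\pm(3-\sqrt6)^{1/2}$ and $\pm(3+\sqrt6)^{1/2}$
with the weights of four-point Gauss--Hermite quadrature. Hence $X$ has the first
seven moments of a standard normal variable, and its eighth moment is about $104.6$
instead of $105$. We expect $\mathcal{G}_{\mathrm{c}}$ to collapse here too, but
have not proved it, because the constants in Lemmas~\ref{lem1} and~\ref{lem3} are
not explicit.

\section{Conclusion}\label{concl}

In an autoregression, ignoring the dependence of hidden regimes can remove them
entirely from the limit of the QML estimator. This happens for homogeneous
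two-regime Gaussian models in which the regimes explain most of the variance, and
it makes the QLR test with a common variance inconsistent. Regime-specific
variances repair the test against two exogenous regimes. With an endogenous
covariate in the transition probabilities, no enlargement of the class of
innovation densities rules out collapse.

A natural next step is to describe all the homogeneous two-regime models for which
$\mathcal{G}_{\mathrm{c}}$ collapses, and to find the limiting power of the test at
and near them.

\end{document}
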